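\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\negl}{\mathrm{neg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Entropic Symmetrization Resistance of\\ Random Distributions on Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

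\begin{document}
\maketitle

\begin{abstract}
A distribution $\mu$ on a finite group $G$ is entropic symmetrization resistant if every $\nu$ for which $\nu*\mu$ is symmetric has at least the entropy of $\mu$. Madiman and Pollard found the resistant distributions on $\Z_3$ and $\Z_4$ and asked about nonabelian groups. Let $N=|G|$, and let $G^2$ be the subgroup generated by the squares. We prove that there is an absolute constant $C$ such that, if no element has more than $N/(\log N)^C$ square roots and $(\log N)^C\le k\le |G^2|/(\log N)^C$, then a random distribution with $k$ atoms is resistant with high probability. We also find all of its minimum-entropy symmetrizers. The result applies to all large cyclic, odd-order, symmetric and simple groups. The upper limit on $k$ is optimal up to a power of the logarithm, and $C$ cannot be less than $1$. Some restriction on square roots is needed, since on a dihedral group no distribution with more than one atom is resistant. For an arbitrary finite group and $(\log N)^C\le k\le N/(\log N)^C$, we determine the least entropy needed to symmetrize the uniform distribution on a random $k$-set to within $\log 3+o(1)$.
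\end{abstract}

\section{Introduction}

One way to measure the asymmetry of a random element $X$ of a group is to ask how much independent randomness is needed to remove it. If $X'$ is an independent copy of $X$, then $X'^{-1}X$ has the same law as its inverse. So it always suffices to spend as much randomness as $X$ contains, and the question is whether one can spend less.

On the real line, with variance as the cost, this question goes back to Kagan, Mallows, Shepp, Vanderbei and Vardi \cite{KMSVV}. They proved that no saving is possible for an asymmetric Bernoulli variable, and Pal \cite{Pal} found another proof. Madiman and Pollard \cite{MP} replaced variance by entropy, which makes sense on groups, and obtained the same conclusion for Bernoulli variables. Li \cite{Li} settled the exponential distribution, and the geometric distribution with integer-valued symmetrizers.

For finite groups, it is shown in \cite{MP} that a distribution of full support always admits a saving. That paper also gives complete answers for $\Z_3$ and $\Z_4$, and studies two-point distributions on other cyclic groups. It closes by asking what happens on nonabelian groups, in particular on symmetric groups, and how the structure of the group enters. We answer this question for typical distributions, over all but the extreme ranges of the number of atoms.

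Throughout, $G$ is a finite group of order $N\ge3$ with identity $e$. Logarithms are natural, $H$ is the Shannon entropy, and
\[ \ell=\log N. \]

\begin{definition}[\cite{MP}]
A function $g$ on $G$ is \emph{symmetric} if $g(z)=g(z^{-1})$ for all $z$. For a distribution $\mu$ on $G$, let $\Sym(\mu)$ be the set of distributions $\nu$ such that $\nu*\mu$ is symmetric. The \emph{entropic asymmetry} of $\mu$ is $A_H(\mu)=\min_{\nu\in\Sym(\mu)}H(\nu)$. We call $\mu$ \emph{(entropic symmetrization) resistant} if $A_H(\mu)=H(\mu)$.
\end{definition}

\begin{definition}\label{def:model}
Fix a law on $(0,1]$ with mean at least $\ell^{-2}$. A \emph{random $k$-point distribution} is obtained by choosing a uniformly random $k$-element set $A\subseteq G$, giving its elements independent weights with this law, and normalizing.
\end{definition}

Constant weights give the uniform distribution on a random $k$-set. Two features of the group turn out to matter. One is the subgroup $G^2$ generated by the squares. The other is
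\[ \sigma(G)=\frac1N\max_{g\in G}|\{x\in G: x^2=g\}|. \]
Our main result is proved in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that
\[ \sigma(G)\le\ell^{-C}\qquad\text{and}\qquad \ell^{C}\le k\le |G^2|\,\ell^{-C}. \]
Then, with probability at least $1-N^{-2}$, a random $k$-point distribution $\mu$ on $G$ is resistant, and its symmetrizers of least entropy are exactly the laws of $X^{-1}\tau$, where $X\sim\mu$ and $\tau^2=e$.
\end{theorem}

\begin{corollary}\label{cor:groups}
There is an absolute constant $C$ such that the following holds if $G$ is cyclic, of odd order, symmetric or simple, and $\ell^C\le k\le N\ell^{-C}$. The uniform distribution is resistant on all but a fraction $1/N$ of the $k$-subsets of $G$. Moreover, the resistant distributions fill all but a fraction $1/N$ of the total volume of the $(k-1)$-dimensional faces of the probability simplex.
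\end{corollary}

There is also a consequence for distributions on lattice boxes in $\R^d$ (Corollary~\ref{cor:euclid}).

The uniform distribution on $G^2$ symmetrizes everything, so the upper limit on $k$ in Theorem~\ref{thm:main} is optimal up to a power of $\ell$ in every group. A logarithmic loss does occur: in cyclic groups of prime order, resistance already fails for random sets of size a constant times $N\log\ell/\ell$ (Proposition~\ref{prop:cyclic}). The hypothesis on square roots cannot be dropped either, because a dihedral group has no resistant distribution with more than one atom (Proposition~\ref{prop:dihedral}).

Our second result needs no hypothesis on the group. It is proved in Section~\ref{sec:all}.

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ with the following property. Let $G$ be any finite group, let $\ell^C\le k\le N\ell^{-C}$, and let $\mu$ be uniform on a random $k$-subset of $G$. With probability at least $1-N^{-2}$,
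\[ -\log\Big(\frac2k+\frac1{|G^2|}\Big)-\frac1\ell\ \le\ A_H(\mu)\ \le\ \log\min\{k,|G^2|\}. \]
\end{theorem}

In this range, and when $k=o(|G^2|)$, the structure of the group can therefore save at most one bit, up to $o(1)$. Dihedral groups attain this bound.

We briefly describe the proofs. If $\nu*\mu$ is symmetric, then the equations $ya=y'b$ and $yay'b=e$ have the same weighted number of solutions, where $y,y'$ are weighted by $\nu$ and $a,b$ by $\mu$. Once $k$ exceeds $\sqrt N$, the common main term of these counts is larger than the effect we must detect. We therefore need to control their fluctuations uniformly in $\nu$. The tools come from the study of restricted isometries: decoupling \cite{BT}, and chaining with nets built by Maurey's sampling method, as in Rudelson and Vershynin \cite{RV}. The closest result of this kind is the theorem of Krahmer, Mendelson and Rauhut \cite{KMR} on convolution with a subgaussian vector. Uniform counts for equations in which the random set occurs only once appear in \cite{KS,Ste}.

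In our setting the random vector is sparse, and uniform concentration fails at the scale we need, since translates of $A^{-1}$ are exceptions. The main step is to show that translates of the random set account for all the exceptions. The Frobenius--Schur theorem then handles the diagonal terms $a=b$, and a perturbation argument turns the resulting approximate statement into an exact one.

Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:equations} treats the two equations. The results above are proved in Section~\ref{sec:resistance}. Section~\ref{sec:failure} gives the examples in which resistance fails, and Section~\ref{sec:remarks} records what remains open.

\section{Symmetrization in finite groups}\label{sec:prelim}

\subsection{General observations}

Norms and inner products of real functions on $G$ are taken with respect to counting measure. We write $w(S)=\sum_{y\in S}w(y)$, $\check w(y)=w(y^{-1})$, and $(v*w)(z)=\sum_{xy=z}v(x)w(y)$. Left and right convolution by $w$ have the same operator norm for $\norm{\cdot}_2$, which we denote by $\norm w_*$. Thus $\norm w_2\le\norm w_*=\norm{\check w}_*\le\norm w_1$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant.

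Let $q$ be the law of the square of a uniform element of $G$, so that $\sigma=\sigma(G)=\norm q_\infty$. If $X\sim\mu$ has support $A$, let $\mu_x$ be the law of $X^{-1}x$. Its support is $A^{-1}x$.

\begin{lemma}\label{lem:obvious}
The set $\Sym(\mu)$ contains $\mu_\tau$ whenever $\tau^2=e$, and it contains the uniform distribution on $G^2$.
\end{lemma}
\begin{proof}
The inverse of $X'^{-1}\tau X$ is $X^{-1}\tau X'$, which has the same law. For the second claim, the convolution is constant on cosets of $G^2$, and $z^{-1}=z^{-2}z$ lies in the coset of $z$.
\end{proof}

\begin{lemma}\label{lem:FS}
Convolution by $q$ is self-adjoint, and every $w:G\to\R$ satisfies
\[ \ip w{q*w}\le\frac12\norm w_2^2+\frac{\norm w_1^2}{2|G^2|}. \]
\end{lemma}
\begin{proof}
The function $q$ is a symmetric class function. On the isotypic component of an irreducible character $\chi$, it acts as the scalar $(N\chi(e))^{-1}\sum_g\chi(g^2)$. By the Frobenius--Schur theorem \cite[Chapter 4]{Isa}, this scalar is $\pm1/\chi(e)$ if $\chi$ is real and $0$ otherwise. So it exceeds $1/2$ only for real linear characters, and these are constant on cosets of $G^2$. The projection of $w$ onto the functions constant on cosets has squared norm at most $\norm w_1^2/|G^2|$.
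\end{proof}

We write $H(g)=-\sum g\log g$ for every $g:G\to[0,1]$, whatever its total mass.

\begin{lemma}\label{lem:entropy}
Let $g,h:G\to[0,1]$.
\begin{enumerate}[(i)]
\item If $\norm g_1=\beta>0$, then $H(g)\ge\beta\log(\beta/\norm g_2^2)$.
\item If $\norm{g-h}_1\le d\le1/2$, then $|H(g)-H(h)|\le d\log(N/d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Jensen's inequality. Part (ii) is proved as in \cite[Theorem 17.3.3]{CT}. The concave function $\phi(x)=-x\log x$ satisfies $|\phi(x)-\phi(y)|\le\phi(|x-y|)$ on $[0,1]$ when $|x-y|\le1/2$. Sum over $G$ and apply Jensen's inequality.
\end{proof}

We use Bernstein's inequality in the following form, which follows from \cite[Theorem 1.6]{Tro}. Let $Z_i$ be independent centered scalars or $N\times N$ matrices, with $\norm{Z_i}\le U$ and $\sum_i\E\norm{Z_i}^2\le V$. For every $s\ge\ell$,
\begin{equation}\label{eq:bern}
\Big\lVert\sum_iZ_i\Big\rVert\lesssim\sqrt{Vs}+Us\qquad\text{except with probability }\exp(-50s).
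\end{equation}
We take $s=\ell$ unless stated otherwise.

\subsection{Random subsets}\label{sec:random}

It is convenient to work along a sequence of groups with $N\to\infty$. A quantity is \emph{negligible} if it is eventually smaller in absolute value than every fixed negative power of $\ell$. We write $\negl$ for such a quantity, always uniformly in the functions and group elements involved. From here to the end of Section~\ref{sec:main} we assume that $N$ is large and that
\begin{equation}\label{eq:standing}
1/k\quad\text{and}\quad p:=k/N\quad\text{are negligible.}
\end{equation}
For Theorem~\ref{thm:main} we will also assume that $\sigma$ and $k/|G^2|$ are negligible. Nothing is lost by this. If either theorem failed for every $C$, counterexamples for $C=1,2,\dots$ would form a sequence with the corresponding properties.

Let $f(a)$, $a\in G$, be independent, each equal to a random weight with probability $p$ and to $0$ otherwise. Let $A$ be the support of $f$. Conditionally on $|A|=k$, the function $\mu=f/\norm f_1$ is a random $k$-point distribution. The event $|A|=k$ has probability at least $1/(N+1)$, since $k$ is the mode of $|A|$. We say that an event holds \emph{typically} if it fails with probability $O(N^{-10})$ in the independent model. It then fails with probability $O(N^{-9})$ after conditioning.

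Put $\xi=f-\E f(e)$. Then
\[ -p\le\xi\le1,\qquad|\xi|\le\one_A+p,\qquad\E\xi(a)^2\le p. \]
Let $\Pi_a$ be the permutation operator given by $(\Pi_aw)(y)=w((aya)^{-1})$.

\begin{lemma}\label{lem:typical}
The following hold typically.
\begin{enumerate}[(a)]
\item $\norm f_1\ge k/(2\ell^2)$. Both $\norm\xi_2^2$ and $N\E\xi(e)^2$ equal $\norm f_2^2+k\cdot\negl$.
\item $\norm{\sum_a(\xi(a)^2-\E\xi(a)^2)\Pi_a}\le k\cdot\negl$.
\item $|A\cap gA|$ and $|A\cap Ag|$ are at most $k\cdot\negl$ for all $g\ne e$.
\item If $\sigma$ is negligible, then $|A^{-1}\cap gAh|\le k\cdot\negl$ and $q(gA)\le\negl$ for all $g,h$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:bern}, each sum in (a) and (b) is within $O(\sqrt{k\ell})$ of its mean. Also $\E\norm f_1\ge k/\ell^2$ and $N(\E f(e))^2\le pk$. This proves (a) and (b).

Let $\psi$ be a permutation of $G$ with $n$ fixed points. The other points can be split into three classes, within each of which the pairs $\{a,\psi(a)\}$ are disjoint. Applying \eqref{eq:bern} to each class and to the fixed points gives
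\[ |\{a\in A:\psi(a)\in A\}|\lesssim pn+pk+\ell. \]
Nontrivial translations have no fixed points, which gives (c). The fixed points of $a\mapsto(gah)^{-1}$ satisfy $(ga)^2=gh^{-1}$, so there are at most $\sigma N$ of them. This gives the first part of (d). Finally, \eqref{eq:bern} gives $q(gA)\lesssim p+\sigma\ell$. We have used \eqref{eq:bern} only $O(N^2)$ times.
\end{proof}

Fix the parameters
\[ \delta=\ell^{-200},\qquad D=32/\delta,\qquad m_0=\lceil\ell^2/\delta^2\rceil, \]
and define
\[ \K=\{w:G\to\R\ :\ \norm w_1\le1,\ \norm w_2^2\le1/k\}. \]

\begin{lemma}\label{lem:disjoint}
Let $w\in\K$, and consider a family of sets whose pairwise intersections have size at most $k\cdot\negl$. Any $\ell^{O(1)}$ members $S_i$ satisfy $\sum_i|w|(S_i)\le\norm w_1+\negl$. At most $8/\delta$ members have $|w|$-mass greater than $\delta/4$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, each pairwise intersection has negligible $|w|$-mass. This gives the first claim. If the second failed, then $\lfloor8/\delta\rfloor+1$ members would have total mass greater than $2$.
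\end{proof}

\begin{definition}
The set $P(w)$ of \emph{peaks} of $w\in\K$ is the smallest set closed under inversion that contains every $z$ with $|w|(zA^{-1})>\delta$ or $|w|(A^{-1}z)>\delta$.
\end{definition}

By Lemmas~\ref{lem:typical}(c) and~\ref{lem:disjoint}, typically $|P(w)|\le D$ for all $w\in\K$.

\section{Two equations over a random set}\label{sec:equations}

\subsection{The decoupled problem}

Solving $ya=y'b$ and $yay'b=e$ for $b$ gives the maps
\[ b_1(y,a,y')=y'^{-1}ya,\qquad b_2(y,a,y')=(yay')^{-1}. \]
Call a family $(R_a)_{a\in G}$ of subsets of $G$ \emph{thin} if every $R_a$ has at most $D$ elements, and every element of $G$ lies in $R_a$ for at most $D$ values of $a$.

\begin{proposition}\label{prop:chain}
Fix $i\in\{1,2\}$, thin families $(R_a)$ and $(S_a)$, and $\eta:G\to[-1,1]$ with $\norm\eta_*\le\ell\sqrt k$. Define matrices
\[ L_a(y,y')=\eta(b_i(y,a,y'))\,\one\{y\notin R_a\}\,\one\{y'\notin S_a\}. \]
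Let $\W$ be the set of pairs $(w,w')\in\K\times\K$ such that, for all $a$,
\begin{equation}\label{eq:sums}
\max_{y}\sum_{y'}|L_a(y,y')w'(y')|\le2\delta,\qquad
\max_{y'}\sum_y|w(y)L_a(y,y')|\le2\delta.
\end{equation}
Let $\zeta(a)$, $a\in G$, be independent and centered, with $|\zeta(a)|\le1$ and $\E\zeta(a)^2\le p$. Except with probability $N^{-10m_0}$,
\[ \sup_{(w,w')\in\W}\Big|\sum_a\zeta(a)\ip w{L_aw'}\Big|\lesssim\ell^3\sqrt\delta. \]
\end{proposition}

We call the two inequalities in \eqref{eq:sums} the row condition and the column condition.

\begin{proof}
Write $\Phi_{u,v}(a)=\ip u{L_av}$. Rounding $w$ and $w'$ towards zero to multiples of $N^{-10}$ preserves membership in $\W$, and changes $\ip\zeta{\Phi_{w,w'}}$ by at most $2N^{-8}$. We therefore let $\W$ contain only rounded pairs.

\emph{Step 1: deterministic bounds.}
Without the two indicators, $L_a$ would be convolution by $\eta$ followed by a permutation. Hence $\norm{L_a}\le\ell\sqrt k$. Likewise, without the indicators $\Phi_{u,v}(a)$ would be $(\check u*v*\eta)(a)$ for $i=1$, and $(v*\eta*u)(a^{-1})$ for $i=2$. The indicators change this value by at most $|u|(R_a)\norm v_1+\norm u_1|v|(S_a)$. Thinness gives $\sum_a|u|(R_a)^2\le D^2\norm u_2^2$, and similarly for $v$. So if $\norm u_1,\norm v_1\le2$, then
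\begin{equation}\label{eq:L2}
\norm{\Phi_{u,v}}_2\le\ell\sqrt k\,\min\{\norm u_*\norm v_2,\ \norm u_2\norm v_*\}+2D(\norm u_2+\norm v_2).
\end{equation}

\emph{Step 2: sampling.}
Let $(w,w')\in\W$, and let $m$ be an integer with $m_0\le m\le\delta^2k/\ell^2$. Write $w=w^\circ+w^\flat$, where $w^\circ$ consists of the $m$ entries of largest absolute value. Then $\norm{w^\flat}_\infty\le(mk)^{-1/2}$. Let $V_1,\dots,V_m$ be independent random functions, each equal to $\operatorname{sign}(w(y))\one_{\{y\}}$ with probability $|w^\flat(y)|$, and to $0$ with the remaining probability. Put
\[ u=w^\circ+\frac1m\sum_{j=1}^mV_j, \]
and construct $u'$ from $w'$ in the same way, independently. Then $\E u=w$, and $\norm u_1$ and $\norm{u-w}_1$ are at most $2$. As $(w,w')$ varies, the pair $(u,u')$ takes at most $N^{26m}$ values.

We claim that, except with probability $N^{-40}$,
\begin{equation}\label{eq:approx}
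\norm{u-w}_*+\norm{u'-w'}_*\lesssim\sqrt{\ell/m},\qquad
\norm{\Phi_{u,u'}-\Phi_{w,w'}}_\infty\lesssim\ell\sqrt\delta/m.
\end{equation}
The first bound is the matrix case of \eqref{eq:bern}. The scalar case shows that for each fixed $g$, except with probability $N^{-50}$,
\begin{equation}\label{eq:sample}
|\ip{u-w}g|\lesssim\Big(\frac\ell m\sum_y|w^\flat(y)|\,g(y)^2\Big)^{1/2}+\frac{\ell\norm g_\infty}m,
\end{equation}
and likewise for $u'$. We will use this $O(N^2)$ times. Expand
\[ \Phi_{u,u'}(a)-\Phi_{w,w'}(a)=\ip{u-w}{L_aw'}+\ip{L_a^Tw}{u'-w'}+\ip{L_a^T(u-w)}{u'-w'}. \]
We have $\norm{L_aw'}_2\le\ell$, and $\norm{L_aw'}_\infty\le2\delta$ by the row condition. So \eqref{eq:sample} bounds the first term by a constant times
\[ \frac{\ell^{3/2}(m/k)^{1/4}+\ell\delta}m\lesssim\frac{\ell\sqrt\delta}m. \]
The second term is bounded in the same way. For the third, apply \eqref{eq:sample} to each column of $L_a$. The column condition gives
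\[ \norm{L_a^T(u-w)}_\infty\lesssim\sqrt{\ell\delta/m}+\ell/m\lesssim\sqrt{\ell\delta/m}. \]
Now condition on $u$ and apply \eqref{eq:sample} to $u'$. This gains a further factor $O(\sqrt{\ell/m})$ and proves \eqref{eq:approx}.

Call a possible value of $(u,u')$ that satisfies \eqref{eq:approx} an \emph{$m$-sketch} of $(w,w')$.

\emph{Step 3: nets.}
Let $m_j=2^jm_0$, and let $J$ be the largest index with $m_J\le\delta^2k/\ell^2$. Then $0\le J\lesssim\ell$ and $k/m_J=\ell^{O(1)}$. For every pair that is an $m_j$-sketch of some element of $\W$, choose one such element. Thus each $\bw\in\W$ shares an $m_j$-sketch with a chosen element $\pi_j\bw$, and $\pi_j$ takes at most $N^{26m_j}$ values. By \eqref{eq:approx}, bilinearity and \eqref{eq:L2},
\begin{equation}\label{eq:net}
\norm{\Phi_\bw-\Phi_{\pi_j\bw}}_2\lesssim\frac{\ell^{3/2}+D}{\sqrt{m_j}},\qquad
\norm{\Phi_\bw-\Phi_{\pi_j\bw}}_\infty\lesssim\frac{\ell\sqrt\delta}{m_j}.
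\end{equation}

Let $(u,u')$ be \emph{any} $m_J$-sketch of $\bw$, and write
\[ \Phi_{u,u'}=\Phi_{\pi_0\bw}+\sum_{j=1}^J(\Phi_{\pi_j\bw}-\Phi_{\pi_{j-1}\bw})+(\Phi_{u,u'}-\Phi_{\pi_J\bw}). \]
Assign the scale $m_0$ to the first term, $m_j$ to the $j$th difference, and $m_J$ to the last term. A term $\Psi$ of scale $m$ satisfies
\begin{equation}\label{eq:link}
\norm\Psi_2\le\ell^{O(1)}/\sqrt m,\qquad\norm\Psi_\infty\lesssim\ell\sqrt\delta/m.
\end{equation}
For the middle terms this follows from \eqref{eq:net}. For the first term, we have $\norm\Psi_2\le\ell^{O(1)}$ by \eqref{eq:L2}, and $\norm\Psi_\infty\le\ell/\sqrt k=\negl$, while $m_0=\ell^{O(1)}$. For the last term, \eqref{eq:approx} gives $\norm{u'}_2\lesssim\sqrt{\ell/m_J}$. Applying \eqref{eq:L2} to $\Phi_{u,u'}-\Phi_\bw=\Phi_{u-w,u'}+\Phi_{w,u'-w'}$ yields
\[ \norm{\Phi_{u,u'}-\Phi_\bw}_2\lesssim\ell^2\sqrt k/m_J+D\sqrt{\ell/m_J}\le\ell^{O(1)}/\sqrt{m_J}. \]
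Together with \eqref{eq:approx} and \eqref{eq:net}, this proves \eqref{eq:link}.

\emph{Step 4: conclusion.}
A term of scale $m$ ranges over at most $N^{52m}$ functions. Apply \eqref{eq:bern} with $s=2m\ell$ to each of them. Except with probability $(J+2)N^{-48m_0}$, all the terms satisfy
\[ |\ip\zeta\Psi|\lesssim\sqrt{pm\ell}\,\norm\Psi_2+m\ell\norm\Psi_\infty\lesssim\sqrt p\,\ell^{O(1)}+\ell^2\sqrt\delta\lesssim\ell^2\sqrt\delta. \]
Fix such a $\zeta$. Then $|\ip\zeta{\Phi_{u,u'}}|\lesssim\ell^3\sqrt\delta$ for every $m_J$-sketch of every $\bw\in\W$.

Finally, $\Phi_\bw=\E\Phi_{u,u'}$ for the random pair of Step 2 with $m=m_J$. That pair is a sketch except with probability $N^{-40}$, and it always satisfies $|\ip\zeta{\Phi_{u,u'}}|\le4N$. Taking its expectation completes the proof.
\end{proof}

\subsection{The off-diagonal terms}

Given $P\subseteq G$, define the following sums over quadruples $(y,a,y',b)$:
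\[ \Gamma_1(w,w')=\sum_{\substack{ya=y'b,\ a\ne b\\ ya\notin P}}w(y)\xi(a)w'(y')\xi(b),\qquad
\Gamma_2(w)=\sum_{\substack{yay'b=e,\ a\ne b\\ ya\notin P,\ ay'\notin P}}w(y)\xi(a)w(y')\xi(b). \]
The form $\Gamma_1$ need not be small. For example, in an abelian group it detects the identities $a+b=b+a$ when $w$ is supported on $A$. A lower bound will be enough.

\begin{definition}
A function on $G$ is \emph{tame} if it is nonnegative outside a single translate $A^{-1}x$.
\end{definition}

\begin{proposition}\label{prop:offdiag}
Typically, every nonnegative $w\in\K$ satisfies, with $P=P(w)$,
\[ \Gamma_1(w,w)\ge-O(\ell^3\sqrt\delta),\qquad|\Gamma_2(w)|\lesssim\ell^3\sqrt\delta. \]
If $\sigma$ is negligible, the same holds for every tame $w\in\K$.
\end{proposition}

\begin{proof}
For $T\subseteq G$, put $\zeta=\xi\one_T$, $\eta=\xi\one_{G\setminus T}$ and $A'=A\setminus T$. Let $\Gamma_i^T$ be $\Gamma_i$ with $\xi(a)\xi(b)$ replaced by $\zeta(a)\eta(b)$. In $\Gamma_i^T$ the condition $a\ne b$ is redundant, and $|\Gamma_i^T|\le N$ on $\K$. Moreover, $\Gamma_i$ is four times the average of $\Gamma_i^T$ over all subsets $T$.

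Fix $T$ and condition on the values of $f$ outside $T$. By \eqref{eq:bern}, $\norm\eta_*\le\ell\sqrt k$ except with probability $N^{-50}$. For every set $P$ with $|P|\le D$, apply Proposition~\ref{prop:chain} with $R_a=Pa^{-1}$ and each of the following choices:
\begin{itemize}
\item $i=2$ and $S_a=a^{-1}P$;
\item $i=1$ and $S_a=\{y':\omega(y'A'a^{-1})>\delta/2\}$. Here $\omega$ is an average of $m_0$ functions, each a unit point mass or zero, and we keep only those $\omega$ for which $(S_a)$ is thin.
\end{itemize}
There are at most $N^{3m_0}$ applications in all, and their data do not depend on $\zeta$. Call $T$ \emph{good} if the bound on $\norm\eta_*$ and all these conclusions hold. Each $T$ is good except with probability $N^{-40}$. By Markov's inequality, typically all but a fraction $N^{-30}$ of the sets $T$ are good. So it suffices to bound the decoupled sums for good $T$, assuming the conclusions of Lemma~\ref{lem:typical}.

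Let $P=P(w)$. Write $w=w_1+w_2$, where $w_1=0$ if $w\ge0$, and otherwise $w_1$ is the restriction of $w$ to a translate $A^{-1}x$ outside which $w\ge0$. Then $w_2\ge0$ and $|w_1|,|w_2|\le|w|$. Since $\Gamma_1$ is symmetric,
\[ \Gamma_1(w,w)=\Gamma_1(w_1,w_1)+2\Gamma_1(w_1,w_2)+\Gamma_1(w_2,w_2). \]

The row condition holds for each of $w$, $w_1$ and $w_2$. Indeed, $|\eta|\le\one_{A'}+p$. So for $z=ya\notin P$, the row sum is at most $|w|(zA^{-1})+p$ if $i=1$, and at most $|w|(z^{-1}A^{-1})+p$ if $i=2$. It remains to check the column conditions.

For $\Gamma_2^T(w)$ and $ay'\notin P$, the column sum is at most $|w|(A^{-1}(ay')^{-1})+p\le2\delta$. This gives the bound on $\Gamma_2$.

For $\Gamma_1^T(w_1,w_1)$ and $\Gamma_1^T(w_1,w_2)$, take $\omega=0$, so that every $S_a$ is empty. If $w_1\ne0$, then $\sigma$ is negligible, and Lemma~\ref{lem:typical}(d) bounds the column sum by
\[ |w_1|(y'Aa^{-1})+p\le\norm w_2\,|A^{-1}x\cap y'Aa^{-1}|^{1/2}+p=\negl. \]
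So both forms are $O(\ell^3\sqrt\delta)$ in absolute value.

For $\Gamma_1^T(w_2,w_2)$, choose $\omega$ with $|\omega(gA'h)-w_2(gA'h)|\le\delta/4$ for all $g,h$. Such an $\omega$ exists: take $m_0$ independent samples from the subprobability $w_2$ and use Hoeffding's inequality. If $y'\in S_a$, then $w_2(y'A'a^{-1})>\delta/4$. Applying Lemmas~\ref{lem:typical}(c) and~\ref{lem:disjoint}, first with $a$ fixed and then with $y'$ fixed, shows that $(S_a)$ is thin. If $y'\notin S_a$, the column sum is at most $3\delta/4+p$. Hence the terms with $y'\notin S_a$ have total $O(\ell^3\sqrt\delta)$. Since $\zeta(a)\eta(b)\ge-p$ and $w_2\ge0$, the remaining terms have total at least
\[ -p\,\norm{w_2}_1\sum_aw_2(S_a)\ge-pD, \]
which is negligible.
\end{proof}

\subsection{An inequality for symmetrizers}

\begin{proposition}\label{prop:key}
Typically, every $w$ covered by Proposition~\ref{prop:offdiag} for which $w*f$ is symmetric satisfies
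\begin{equation}\label{eq:key}
\norm f_2^2\big(\norm w_2^2-\ip w{q*w}\big)\le\sum_{x\in P(w)}(f*w)(x)\,(f*w)(x^{-1})+O(\ell^3\sqrt\delta).
\end{equation}
\end{proposition}

\begin{proof}
Put $P=P(w)$. The function $t=w*\xi$ differs from $w*f$ by a constant, so it is symmetric. Therefore
\begin{equation}\label{eq:two}
\sum_{z\notin P}t(z)^2=\sum_{z\notin P}t(z)t(z^{-1}).
\end{equation}

The left side is a sum over the solutions of $ya=y'b\notin P$. The terms with $a=b$ have $y=y'$ and contribute $\norm\xi_2^2\norm w_2^2+O(D/k)$. By Lemma~\ref{lem:typical}(a), the left side equals
\[ \norm f_2^2\norm w_2^2+\Gamma_1(w,w)+\negl. \]

The right side is a sum over the solutions of $yay'b=e$ with $ya\notin P$. To discard terms, we note that if $y$ and $y'$ are both bijective functions of $a$, then $\sum_a|w(y)w(y')|\le1/k$.

First consider the terms with $ay'\in P$. Fixing both $ya$ and $ay'$ makes $y$ and $y'$ bijective functions of $a$. So dropping the condition $ya\notin P$ costs at most $D^2/k$. The equation can be rewritten as $by=(ay')^{-1}$. Hence these terms contribute
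\[ \sum_{x\in P}(\xi*w)(x)\,(\xi*w)(x^{-1})+\negl. \]
Replacing $\xi$ by $f$ here costs $O(pD)$, which is negligible.

Next consider the terms with $ay'\notin P$ and $a=b$, so that $y'=(aya)^{-1}$. Fixing either $ya$ or $ay'$ now makes $y$ and $y'$ bijective functions of $a$. So dropping both conditions involving $P$ costs at most $2D/k$, and leaves $\sum_a\xi(a)^2\ip w{\Pi_aw}$. The identity $(aya)^{-1}=(ya)^{-2}y$ shows that $\sum_a\Pi_aw=N\,q*w$. By Lemma~\ref{lem:typical}(a,b), these terms contribute $\norm f_2^2\ip w{q*w}+\negl$.

The remaining terms make up $\Gamma_2(w)$. Substitute into \eqref{eq:two} and apply Proposition~\ref{prop:offdiag}.
\end{proof}

\section{Entropic symmetrization resistance of random distributions}\label{sec:resistance}

In Sections~\ref{sec:all}--\ref{sec:main} we fix an $f$ with $|A|=k$ for which Lemma~\ref{lem:typical} and Proposition~\ref{prop:key} hold, and we put $\mu=f/\norm f_1$. This excludes a set of conditional probability $O(N^{-9})$. The arguments that follow are deterministic.

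\subsection{Arbitrary finite groups}\label{sec:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The upper bound follows from Lemma~\ref{lem:obvious}. For the lower bound, we have $f=\one_A$. Let $\nu\in\Sym(\mu)$ and put $\rho=\sqrt k\norm\nu_2$. Since $H(\nu)\ge-\log\norm\nu_2^2$, it suffices to show that
\[ \rho^2\le(1+O(\ell^{-2}))\,(2+k/|G^2|). \]
We may assume $\rho\ge1$, so that $w=\nu/\rho$ lies in $\K$. Here $(f*w)(x)=w(A^{-1}x)$. By Lemma~\ref{lem:disjoint}, the sum on the right of \eqref{eq:key} is at most $\norm w_1^2+\negl=\rho^{-2}+\negl$. Applying Lemma~\ref{lem:FS} on the left gives
\[ \frac12-\frac k{2\rho^2|G^2|}\le\frac1{\rho^2}+O(\ell^3\sqrt\delta), \]
which implies the required bound.
\end{proof}

\subsection{The structure of the symmetrizer space}

In this subsection and the next, $\sigma$ and $k/|G^2|$ are negligible. Lemma~\ref{lem:typical} gives
\begin{equation}\label{eq:mu}
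\frac1k\le\norm\mu_2^2\le\norm\mu_\infty\le\frac{2\ell^2}k,\qquad\norm f_2^2\ge\frac k{4\ell^4}.
\end{equation}
It also gives, for all $x\ne x'$,
\begin{equation}\label{eq:orth}
\mu_{x'}(A^{-1}x)=\negl,\qquad k\ip{\mu_x}{\mu_{x'}}=\negl,\qquad k\norm{q*\mu_x}_\infty=\negl.
\end{equation}
The last estimate uses $(q*\one_{A^{-1}x})(y)=q(yx^{-1}A)$. Put $\varepsilon=\ell^{-40}$.

\begin{theorem}\label{thm:structure}
Let $w$ be tame, with $\norm w_1\le1$ and $w*\mu$ symmetric. Then $\norm w_2\le4\ell^3/\sqrt k$, and there are real numbers $c_x$, $x\in G$, such that
\begin{equation}\label{eq:structure}
\sum_x|c_x|\le3\ell^2,\qquad|c_x-c_{x^{-1}}|\le\varepsilon,\qquad\Big\lVert w-\sum_xc_x\mu_x\Big\rVert_2\le\frac\varepsilon{\sqrt k}.
\end{equation}
Moreover, for every $x$,
\begin{equation}\label{eq:local}
\norm{w\one_{A^{-1}x}-c_x\mu_x}_1\le2\varepsilon.
\end{equation}
\end{theorem}

\begin{proof}
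Suppose first that $w\in\K$. Put $c_x=\ip w{\mu_x}/\norm\mu_2^2$ for $x\in P(w)$, and $c_x=0$ otherwise. By \eqref{eq:mu}, $|c_x|\le2\ell^2|w|(A^{-1}x)$. Lemma~\ref{lem:disjoint} then gives
\begin{equation}\label{eq:csum}
\sum_x|c_x|\le2\ell^2\norm w_1+\negl.
\end{equation}
For $x\in P(w)$ we have $(f*w)(x)=\norm f_1\ip w{\mu_x}=\norm f_2\norm\mu_2\,c_x$. Dividing \eqref{eq:key} by $\norm f_2^2$ gives
\begin{equation}\label{eq:key2}
\norm w_2^2-\ip w{q*w}\le\norm\mu_2^2\sum_xc_xc_{x^{-1}}+O(\ell^7\sqrt\delta/k).
\end{equation}

Let $r=w-\sum_xc_x\mu_x$, so that $\norm r_1\le4\ell^2$. By \eqref{eq:orth} and Lemma~\ref{lem:FS},
\begin{align*}
\norm w_2^2&=\norm r_2^2+\norm\mu_2^2\sum_xc_x^2+\negl/k,\\
\ip w{q*w}&=\ip r{q*r}+\ip{w+r}{q*(w-r)}\le\tfrac12\norm r_2^2+\negl/k.
\end{align*}
Substitute these into \eqref{eq:key2} and use $k\norm\mu_2^2\ge1$. We obtain
\begin{equation}\label{eq:stab}
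k\norm r_2^2+\sum_x(c_x-c_{x^{-1}})^2\le O(\ell^7\sqrt\delta)=O(\ell^{-93})\le\Big(\frac\varepsilon{4\ell^3}\Big)^2.
\end{equation}

Now let $w$ be as in the statement, and put $\rho=\sqrt k\norm w_2$. If $\rho>4\ell^3$, then $w/\rho\in\K$. Applying \eqref{eq:mu}, \eqref{eq:csum} and \eqref{eq:stab} to it gives
\[ 1=\sqrt k\norm{w/\rho}_2\le\varepsilon+\sqrt2\,\ell\,(2\ell^2/\rho+\negl)<1, \]
which is absurd. Hence $w/(4\ell^3)\in\K$. Applying \eqref{eq:csum} and \eqref{eq:stab} to this function and rescaling proves \eqref{eq:structure}. Finally, \eqref{eq:local} follows from \eqref{eq:structure}, Cauchy--Schwarz and the first estimate in \eqref{eq:orth}.
\end{proof}

\subsection{Exact resistance}\label{sec:main}

We use Theorem~\ref{thm:structure} twice. It first places a low-entropy symmetrizer close to some $\mu_\tau$, and it is then applied to the difference.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
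Let $\nu\in\Sym(\mu)$ satisfy $H(\nu)\le H(\mu)$. By Lemma~\ref{lem:obvious}, it suffices to prove that $\nu=\mu_\tau$ for some $\tau$ with $\tau^2=e$. We will use $H(\mu)\le\log k$ in both steps.

\emph{Step 1: $\nu$ is concentrated on one translate.}
Apply Theorem~\ref{thm:structure} to $\nu$. Let $Q=\{x:|c_x|\ge\ell^{-20}\}$, so that $|Q|\le3\ell^{22}$. For $x\in Q$, put
\[ B_x=A^{-1}x\setminus\bigcup_{x'\in Q\setminus\{x\}}A^{-1}x',\qquad\beta_x=\nu(B_x). \]
These sets are disjoint, and $\mu_x(G\setminus B_x)=\negl$. By \eqref{eq:local}, $\norm{\nu\one_{B_x}-c_x\mu_x}_1\le3\varepsilon$. Hence $|\beta_x-c_x|\le3\varepsilon$ and $\norm{\nu\one_{B_x}-\beta_x\mu_x}_1\le6\varepsilon$. Lemma~\ref{lem:entropy}(ii) gives
\[ H(\nu\one_{B_x})\ge H(\beta_x\mu_x)-O(\varepsilon\ell)\ge\beta_xH(\mu)+\beta_x(1-\beta_x)-O(\varepsilon\ell). \]

Let $\nu_*$ be the restriction of $\nu$ to the complement of $\bigcup_{x\in Q}B_x$, and let $\beta_*$ be its mass. By \eqref{eq:mu}--\eqref{eq:structure},
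\[ \sqrt k\norm{\nu_*}_2\le\varepsilon+\Big(2\ell^2\sum_{x\notin Q}c_x^2\Big)^{1/2}+\negl\le3\ell^{-8}. \]
Lemma~\ref{lem:entropy}(i) and the inequality $a\log(a/b)\ge a-b$ give
\[ H(\nu_*)\ge\beta_*\log k+\beta_*\log\frac{\beta_*}{9\ell^{-16}}\ge\beta_*H(\mu)+\beta_*-9\ell^{-16}. \]
Add these bounds, using $\beta_*+\sum_{x\in Q}\beta_x=1$ and $|Q|\varepsilon\ell\lesssim\ell^{-17}$. The result is
\[ 0\ge H(\nu)-H(\mu)\ge1-\sum_{x\in Q}\beta_x^2-O(\ell^{-16}). \]
So some $\tau\in Q$ has $\beta_\tau\ge1-O(\ell^{-16})$. By \eqref{eq:structure}, $\tau^{-1}$ also lies in $Q$, and $\beta_{\tau^{-1}}\ge\beta_\tau-7\varepsilon>1/2$. Since the sets $B_x$ are disjoint, $\tau^{-1}=\tau$.

\emph{Step 2: $\nu=\mu_\tau$.}
Put
\[ B=A^{-1}\tau,\qquad\alpha=1-\nu(B)\lesssim\ell^{-16},\qquad v=\nu-(1-\alpha)\mu_\tau. \]
Then $v$ is tame and $v(B)=0$. Also $v*\mu$ is symmetric, by Lemma~\ref{lem:obvious}.

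Suppose that $v\ne0$, and apply Theorem~\ref{thm:structure} to $w=v/\norm v_1$. Since $w(B)=0$, inequality \eqref{eq:local} forces the coefficient of $\mu_\tau$ to be at most $2\varepsilon$ in absolute value. Therefore $\norm{v\one_B}_1\le4\varepsilon\norm v_1$. As $\norm v_1=\alpha+\norm{v\one_B}_1$, we obtain
\[ \alpha>0,\qquad\norm{v\one_B}_1\le5\varepsilon\alpha,\qquad\norm v_2^2\le\frac{16\ell^6\norm v_1^2}k\le\frac{64\ell^6\alpha^2}k. \]
Outside $B$ we have $\nu=v$. The two parts of Lemma~\ref{lem:entropy} now give
\[ H(\nu\one_{G\setminus B})\ge\alpha\log\frac k{64\ell^6\alpha},\qquad
H(\nu\one_B)\ge(1-\alpha)H(\mu)-5\varepsilon\alpha\log\frac N{5\varepsilon\alpha}. \]
Since $\log(1/\alpha)\ge16\log\ell-O(1)$, adding these yields
\[ H(\nu)-H(\mu)\ge\alpha\Big((1-5\varepsilon)\log\frac1\alpha-6\log\ell-O(1)\Big)>0. \]
This is a contradiction. Hence $v=0$, so $\alpha=0$ and $\nu=\mu_\tau$.
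\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
Each listed group has $|G^2|\ge N/2$, and cyclic groups and groups of odd order have $\sigma\le2/N$. In general, the Frobenius--Schur theorem expresses $Nq$ as a signed sum of the real irreducible characters. So $\sigma^2\le\norm q_2^2\le c(G)/N$, where $c(G)$ is the number of conjugacy classes. We have $c(S_n)\le2^n$, and $c(G)\le N^{0.41}$ for nonabelian simple groups by \cite{FG}. Taking $C$ large forces $N$ to be large, so Theorem~\ref{thm:main} applies. Constant weights give the first claim.

A uniform point of a $(k-1)$-dimensional face is obtained by normalizing $k$ independent standard exponential variables. Conditioning them to be at most $\ell^2/2$ changes probabilities by at most $N\exp(-\ell^2/2)\le N^{-2}$. After division by $\ell^2/2$, they are weights as in Definition~\ref{def:model}. This gives the second claim.
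\end{proof}

\begin{corollary}\label{cor:euclid}
Let $n\ge3$ be odd, let $N=n^d$, and let $\ell^C\le k\le N\ell^{-C}$, with $C$ as in Theorem~\ref{thm:main}. Let $X$ have a random $k$-point distribution on $\{1,\dots,n\}^d\subset\R^d$. With probability at least $1-N^{-2}$, every $\R^d$-valued $Y$ independent of $X$ for which $X+Y$ is symmetric about zero satisfies $H(Y)\ge H(X)$.
\end{corollary}
\begin{proof}
Define $\varphi:\R\to\Z_n$ by $\varphi(y)=\frac{n+1}2(\lfloor y\rfloor+\lceil y\rceil)\bmod n$, and apply it to each coordinate. This map is odd, and $\varphi(y+m)=\varphi(y)+m$ for integers $m$. Thus $\varphi(Y)$ symmetrizes $X\bmod n$ in the odd-order group $\Z_n^d$. Theorem~\ref{thm:main} gives $H(Y)\ge H(\varphi(Y))\ge H(X)$.
\end{proof}

\section{Failure of symmetrization resistance}\label{sec:failure}

\subsection{Dihedral groups}

Write $H_B$ for the binary entropy function.

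\begin{proposition}\label{prop:dihedral}
Suppose that $G$ has a subgroup $G_0$ of index two such that every element outside $G_0$ is an involution. Let $\mu$ be a distribution on $G$, and put $\theta=\mu(G_0)$. If $\theta\in\{0,1\}$, then $A_H(\mu)=0$. Otherwise $A_H(\mu)\le H(\mu)-H_B(\theta)$. In particular, no distribution with more than one atom is resistant.
\end{proposition}
\begin{proof}
Every measure on $G\setminus G_0$ is symmetric. If $\theta\in\{0,1\}$, some translate of $\mu$ is supported there.

Otherwise, let $X\sim\mu$, choose a coset of $G_0$, and let $X'$ be independent of $X$ with the law of $X$ conditioned on that coset. On the event that $X$ lies in the same coset, $X'^{-1}X$ is symmetric by exchangeability. On the complementary event, it lies outside $G_0$. So $X'^{-1}$ is a symmetrizer. The entropies of the two symmetrizers obtained in this way, averaged with weights $\theta$ and $1-\theta$, give $H(\mu)-H_B(\theta)$.
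\end{proof}

For a random $k$-set with $k\to\infty$, we have $\theta\to1/2$ in probability. Dihedral groups satisfy $|G^2|\ge N/4$. So in the range of Theorem~\ref{thm:all}, with probability tending to one, they have
\[ A_H(\mu)=\log k-\log2+o(1). \]

\begin{remark}
The group $\Z_3$ has resistant two-point distributions \cite{MP}, while $S_3$ has none. Resistance therefore does not pass from a subgroup to a larger group. The reduction to symmetric groups through Cayley's theorem, suggested in \cite{MP}, transfers resistance only in the opposite direction.
\end{remark}

\subsection{Dense subsets of cyclic groups}

The next result shows that Theorem~\ref{thm:main} is false for every $C<1$.

\begin{proposition}\label{prop:cyclic}
There is an absolute constant $C_1$ with the following property. Let $N\to\infty$ through primes. Let $A$ contain each element of $\Z_N$ independently with probability $p$, where $C_1\log\ell/\ell\le p\le1/2$. With probability tending to one, the uniform distribution on $A$ is not resistant.
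\end{proposition}

\begin{proof}
Put $M=\lfloor\ell/(20\log\ell)\rfloor$ and $\widehat A(r)=\sum_{a\in A}\exp(2\pi ira/N)$. Call $r$ \emph{aligned} if each of $\widehat A(r),\widehat A(2r),\dots,\widehat A(Mr)$ lies in the closed sector $|\arg z|\le M^{-2}$, where $\arg0=0$.

We first find an aligned $r$ among the primes in $(M,N/(2M))$. There are at least $\sqrt N$ such primes, and their multiples $jr$ with $1\le j\le M$ are distinct integers in $(0,N/2)$. So the real and imaginary parts of the numbers $\widehat A(jr)$ are centered and uncorrelated, with common variance $Np(1-p)/2$.

Bentkus \cite{Ben} proved that if independent centered vectors $Z_a\in\R^d$ have a sum with identity covariance, then the probability that the sum lies in a given convex set differs from the standard Gaussian probability by $O(d^{1/4}\sum_a\E|Z_a|^3)$. For one or two values of $r$ we have $d\le4M$, and this error is $O(M^{7/4}(Np)^{-1/2})\le N^{-2/5}$. The Gaussian probability of alignment is $\varrho=(\pi M^2)^{-M}\ge N^{-1/10}$. Hence one prime is aligned with probability $(1+o(1))\varrho$, and two distinct primes are both aligned with probability $(1+o(1))\varrho^2$. By Chebyshev's inequality, an aligned $r$ exists with probability tending to one.

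Fix such an $r$, put $\theta_j=\arg\widehat A(jr)$, and define
\[ g(x)=1+\frac2M+2\sum_{j=1}^M\Big(1-\frac jM\Big)\cos\Big(\frac{2\pi jrx}N+\theta_j\Big). \]
The Fourier transform of $g*\one_A$ is real, so $g*\one_A$ is symmetric. Replacing every $\theta_j$ by $0$ changes $g$ by at most $2/M$, and turns it into $2/M$ plus the Fej\'er kernel evaluated at $rx/N$. Consequently
\[ 0\le g\lesssim Mh,\qquad\text{where }h(x)=\big(1+M\operatorname{dist}(rx/N,\Z)\big)^{-2}. \]
Thus $\nu=g/(N+2N/M)$ is a symmetrizer. Both $\sum h$ and $\sum h\log(1/h)$ are $O(N/M)$, so Gibbs' inequality gives
\[ H(\nu)\le\log\sum_xh(x)+\sum_x\nu(x)\log\frac1{h(x)}\le\log\frac NM+O(1). \]
With probability tending to one, $|A|\ge pN/2$. For large $C_1$ it follows that $H(\nu)<\log|A|$.
\end{proof}

\section{Remarks}\label{sec:remarks}

We made no attempt to optimize the exponent $C$, and the proof gives a large value. In cyclic groups of prime order, random sets are resistant at size $N/(\log N)^C$ and are not resistant at size a constant times $N\log\log N/\log N$. We do not know where in this window the transition occurs. The construction in Proposition~\ref{prop:cyclic} relies on a large supply of one-dimensional characters. It is therefore natural to ask whether resistance in $S_n$ persists up to a fixed positive fraction of the group.

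Our theorems say nothing about distributions with fewer than $(\log N)^C$ atoms, and some lower bound on the number of atoms is needed. In $S_n$, every element is a product of two elements whose square is the identity. Given $a$ and $b$, write $ba^{-1}=\tau\tau'$ in this way. Left multiplication by $a^{-1}\tau$ sends $a$ and $b$ to $a^{-1}\tau a$ and $a^{-1}\tau'a$, each of which is its own inverse. So no two-point distribution on $S_n$ is resistant. It would be interesting to know the least number of atoms for which resistance becomes typical.

Finally, when $\sigma(G)>(\log N)^{-C}$, Theorem~\ref{thm:all} determines the entropic asymmetry of a random set only up to a bounded error. For $k=o(|G^2|)$ in the range of that theorem, the saving $\log k-A_H(\mu)$ lies between $0$ and $\log2+o(1)$. We do not know which groups with many square roots make it positive, or which limiting values can occur.

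\end{document}
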